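\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand\cB{{\mathcal B}}
\newcommand\cF{{\mathcal F}}
\newcommand\FF{{\mathbb F}}
\newcommand\ZZ{{\mathbb Z}}
\newcommand\cl[1]{\langle #1\rangle}

\title{Secret sharing among smart elements\\ with logarithmically many queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group testing with smart elements one of $n$ elements is defective, and every element sees the answers to the queries it belongs to. Gerbner and Vizer studied non-adaptive query families for which any $j$ elements can jointly identify the defective, while no non-defective element can do so alone. For fixed $j$ their solutions have $\Theta(n^2)$ queries, and for $j=3$ and $n\equiv 2 \pmod 3$ they left open whether there is a solution.

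We prove that for $j=3$ and $n\ge 3$ a solution exists if and only if $n\notin\{5,6,8\}$. Our main result is that $O(\log n)$ queries suffice for all $n\ge 9$ and $3\le j\le n$, which is optimal up to the constant factor. For the proof we construct linear spaces of every large order, with lines of size three and four apart from at most one line of size eleven, in which all lines are intersections of members of a family of $O(\log n)$ flats.

For $j=2$ we show that $O(n^{11/6})$ queries suffice whenever there is a solution, and $O(\log n)$ suffice for infinitely many $n$.
\end{abstract}

\section{Introduction}

\subsection{Group testing with smart elements}

One element of $[n]=\{1,\dots,n\}$ is \textit{defective}. A \textit{query} is a subset of $[n]$, and its answer tells whether the defective belongs to it. We consider only the \textit{non-adaptive} setting, where the family $\cF\subseteq 2^{[n]}$ of queries is fixed in advance. The answers determine the defective exactly when $\cF$ is \textbf{separating}, that is, for any two elements some query contains just one of them \cite{R1961}. This requires at least $\log_2 n$ queries.

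Following work of Tapolcai et al.~\cite{T2016} on failure localization in networks, Gerbner and Vizer \cite{GV} considered \textbf{smart} elements. Such an element learns the answers to the queries containing it, and nothing else. They showed that the least number of queries enabling every element to identify the defective is $(1+o(1))\log_{3/2}n$. Versions with several defectives are studied in \cite{GV2}.

\subsection{The defective as a shared secret}

Model 4 of \cite{GV} treats the identity of the defective as a secret. Any $j$ elements should be able to recover it by pooling their answers, but no $i$ non-defective elements should. Gerbner and Vizer proved that this is impossible if $i\ge2$ and $j\le n-2$, so the interesting case is $i=1$. For this case they obtained the following.

\vspace{2mm}

$\bullet$ For $j=2$ there is a solution exactly when $n\equiv1,3\pmod 6$.

$\bullet$ For $j=3$ there is a solution when $n\equiv 0,1\pmod 3$ and $n\ne6$.

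$\bullet$ For $j\ge4$ there is a solution when $n\neq 6$.

\vspace{2mm}

\noindent
They left two problems about this model open: the existence of a solution for $j=3$ and $n\equiv 2\pmod 3$, and the number of queries needed. For fixed $j$ their solutions are designs with blocks of size at most five, so they have $\Theta(n^2)$ queries. We know of no later improvement.

\subsection{New results and related work}

We settle the existence problem, and show that for $j\ge3$ and every $n\ge 9$ the optimal number of queries is $\Theta(\log n)$. Thus hiding the defective from individuals while revealing it to all triples costs only a constant factor more than finding it. The constant given by our proof is very large. For $j=2$ we improve the exponent for all admissible $n$, but we reach the logarithmic bound only for special orders.

Logarithmic solutions are easy to find for some $n$. If the elements are the points of an affine space over $\FF_3$ or $\FF_4$, one can ask random hyperplanes, as in the usual existence proof for intersecting codes (see \cite{CL1985}). The same works for a subset of such a space that meets no line in exactly two points. The difficulty is to handle an arbitrary number of elements, since deleting points creates two-point lines, and these reveal the defective.

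The closest work in design theory is due to Dukes and Ling \cite{DL2009} and to Benson and Dukes \cite{BD}. By truncating and inflating finite geometries they construct linear spaces of all large admissible orders in which any three points generate a flat of bounded size. However, the hyperplanes of an inflated geometry do not separate the blocks inside an inflated line, and the truncations in \cite{BD} that cover whole intervals of orders have five-point lines. So these constructions do not give the case $j=3$.

We use three ideas from this area. The first is Wilson's way of replacing the blocks of a master design by transversal designs \cite{W1974}. The second is to build point sets from a chain of subspaces; such sets are called affine targets by Mizell and Oxley \cite{MO}. The third is to reach a prescribed order by adding the sizes of several such sets digit by digit, as in \cite[Section 4.1]{BD}. The new step is to join these sets over a larger field, with a separate master design for each digit, so that one family of hyperplanes serves all digits at once.

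\

\textbf{Structure of the paper.} Section 2 collects the notions and theorems we need. Section 3 describes the model formally and states our results. We prove the existence theorem in Section 4, the logarithmic bound in Section 5, and the bounds for $j=2$ in Section 6. Section 7 lists some open problems.

\section{Design theory background}

\begin{defn}\

$\bullet_1$ A \textbf{linear space} is a finite set of points with a family of subsets of size at least two, called lines, such that any two points are on exactly one line. If all lines have size three, it is a \textbf{Steiner triple system}.

$\bullet_2$ A \textbf{flat} is a set of points that contains the line through any two of its points.

$\bullet_3$ A family of flats is \textbf{isolating} if for every line $L$ and point $z\notin L$ it has a member that contains $L$ and avoids $z$.

$\bullet_4$ A \textbf{packing} is a family of three- and four-element sets, called blocks, any two of which share at most one point. Its \textbf{leave} is the graph of the pairs that lie in no block.

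$\bullet_5$ A \textbf{3-GDD of type $g^t2^1$} is a decomposition into triangles of the complete multipartite graph with $t$ parts of size $g$ and one part of size two.
\end{defn}

\subsubsection*{Known results used in the proofs}

\noindent $\bullet$ We need the following existence theorems for designs. Parts c) and d) are special cases of the cited results.

\begin{thm}\label{designs}\

a) (Kirkman \cite{K1847}) There is a Steiner triple system on $n$ points if $n\equiv1,3\pmod 6$.

b) (see Gronau, Mullin, Pietsch \cite{GMP}) If $n\ge3$, $n\ne 6$ and $n\equiv0,1\pmod3$, then there is a packing on $n$ points whose leave has no edges.

c) (Colbourn, Rosa \cite{CR}) If $n\ge 11$ and $n\equiv5\pmod6$, then there is a packing of triples on $n$ points whose leave is a $7$-cycle together with isolated vertices.

d) (Colbourn, Hoffman, Rees \cite{CHR}) If $g\ge 2$ is even and $t\ge3$ is divisible by three, then there is a 3-GDD of type $g^t2^1$.
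\end{thm}

\noindent $\bullet$ We also use two theorems on triangles in dense graphs.

\begin{thm}\label{ch} (Corr\'adi, Hajnal \cite{CH})
If $3\mid b$, then the vertex set of any $b$-vertex graph of minimum degree at least $2b/3$ can be partitioned into triangles.
\end{thm}

\begin{thm}\label{bklo} (Barber, K\"uhn, Lo, Osthus \cite{BKLO}, with Dross \cite{D2016})
Let $b$ be sufficiently large, and let $G$ be a $b$-vertex graph of minimum degree at least $0.95b$. If all degrees are even and the number of edges is divisible by three, then the edge set of $G$ can be partitioned into triangles.
\end{thm}

\noindent $\bullet$ The next theorem is needed only for $j=2$.

\begin{thm}\label{primes} (Baker, Harman, Pintz \cite{BHP})
For every sufficiently large $x$ the interval $[x-x^{0.525},x]$ contains a prime.
\end{thm}

\section{The model and the results}

Let $2\le j\le n$. We study Model 4 of \cite{GV} with $i=1$.

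\vspace{2mm}

\textbf{Property:} whichever element is defective, every set of $j$ elements can identify it from the answers its members see, and no non-defective element can identify it alone.

\vspace{2mm}

We say that $a$ \textbf{confuses} $d$ and $z$ if every query containing $a$ contains both or neither of $d$ and $z$. For fixed $a$ this is an equivalence relation, and we call its classes the \textit{classes of $a$}. Let $T(d,z)$ be the set of elements that confuse $d$ and $z$. The property is equivalent to the following two conditions.

\vspace{2mm}

(K) $|T(d,z)|\le j-1$ for all $d\neq z$.

(P) For all $a\ne d$ there is $z\neq d$ with $a\in T(d,z)$.

\vspace{2mm}

\noindent
A family satisfying them is a \textbf{$j$-solution}. When there is one, $f_j(n)$ denotes the least size of a $j$-solution on $n$ elements. By (K), every solution is separating.

Our first theorem answers the existence question of \cite{GV}.

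\begin{thm}\label{exist}
Let $n\ge3$. There is a $3$-solution on $n$ elements if and only if $n\notin\{5,6,8\}$.
\end{thm}

The main result determines the order of magnitude of the number of queries.

\begin{thm}\label{main}
There is an absolute constant $c$ such that for all $n\ge9$ and $3\le j\le n$ we have
$$\log_2 n\le f_j(n)\le c\log_2 n.$$
\end{thm}

We deduce it from the following statement about linear spaces.

\begin{thm}\label{space}
For every sufficiently large $n$ there is a linear space on $n$ points that has an isolating family of $O(\log n)$ flats, and in which all lines have size three or four, except for one line of size eleven when $n\equiv2\pmod3$.
\end{thm}

Some exceptional line is unavoidable for $n\equiv 2\pmod 3$, because $\binom32$ and $\binom42$ are divisible by three and $\binom n2$ is not.

For $j=2$ we have a partial answer.

\begin{thm}\label{two}\

a) Let $s\ge3$ with $s\equiv1,3\pmod6$, and let $a\ge1$. If $n=s3^a$ or $n=(s+1)2^a-1$, then $f_2(n)=O(s^2\log n)$.

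b) For all $n\ge 3$ with $n\equiv1,3\pmod6$ we have $f_2(n)=O(n^{11/6})$.
\end{thm}

\begin{rem}\rm
The solutions of \cite{GV} are linear: two queries share at most one element. For fixed $j$, a linear $j$-solution must have $\Omega(n^2)$ queries. Indeed, two elements of a query are confused by all its other elements, so queries have size at most $j+1$. In the graph of uncovered pairs, two vertices are confused by all their common neighbors. So this graph has no $K_{2,j}$, and hence it has $O(n^{3/2})$ edges.
\end{rem}

\section{Proofs about existence}

We call a packing \textbf{good} if its leave has no vertex of degree one, and the number of common neighbors of two points in the leave is zero if they are in a four-element block, at most one if they are in a triple, and at most two otherwise.

\begin{lemma}\label{good}
A packing together with all singletons is a $3$-solution if and only if the packing is good.
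\end{lemma}

\begin{proof}
The classes of $a$ are $\{a\}$, the sets $B\setminus\{a\}$ for the blocks $B\ni a$, and the neighborhood of $a$ in the leave if it is non-empty. So (P) says that there is no vertex of degree one. The set $T(d,z)$ consists of the common neighbors of $d$ and $z$ in the leave and the other points of the block through $d$ and $z$, if there is such a block. So (K) is the remaining condition.
\end{proof}

For example, take the three-element subsets of $\ZZ_{11}$ with sum zero. The edges of the leave are the pairs $\{x,-2x\}$ with $x\ne0$. They form two $5$-cycles, so this packing is good.

\begin{lemma}\label{suff}
If $n\ge3$ and $n\notin\{5,6,8\}$, then there is a good packing on $n$ points whose leave has at least two isolated vertices.
\end{lemma}

\begin{proof}
We use induction on $n$. By Theorem \ref{designs} b) and c) we may assume that $n\equiv2\pmod6$ and $n\ge14$.

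For $n=20$ take the points $A_x,B_x,C_x,D_x$ with $x\in\ZZ_5$, and all translates of the blocks
$$\begin{array}{llllll}
A_0B_0C_0D_0, & A_0B_1C_2, & A_0B_2D_1, & A_0C_1D_3, & B_0C_3D_2, & A_0B_3B_4,\\
A_0C_3C_4, & A_1A_3D_0, & B_1B_3C_0, & C_2C_4D_0, & B_0D_1D_3. &
\end{array}$$
Listing the differences shows that every pair is covered once, except for the edges $A_xA_{x+1}$ and $D_xD_{x+1}$ of two $5$-cycles. The pairs $A_xA_{x+2}$ and $D_xD_{x+2}$ lie in triples, so the packing is good.

If $n=26$ let $(g,t)=(4,6)$, and in the remaining cases let $(g,t)=((n-2)/3,3)$. Then $g$ is even, and $g=4$ or $g\ge10$. Take a 3-GDD of type $g^t2^1$ with small part $\{x,y\}$. Since $y$ is in $gt/2\ge6$ triples, there are disjoint triples $\{x,p,p'\}$ and $\{y,r,r'\}$. Delete these two triples. Each large part contains at most two of $p,p',r,r'$. By induction we can place a good packing on each large part so that these points are isolated in its leave.

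The resulting leave is the disjoint union of the non-trivial components of the leaves of the parts, at least $2t-4\ge 2$ isolated vertices, and one new component. The new component consists of two triangles joined by the edge $xy$. Two of its vertices have at most one common neighbor. If they have one, then they are adjacent or one of them is $x$ or $y$, so they are not in a four-element block. Hence the packing is good.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
By Lemmas \ref{good} and \ref{suff} it remains to exclude $5$, $6$ and $8$. Suppose that $n$ is the least of these numbers for which there is a $3$-solution $\cF$. As observed in \cite{GV}, adding intersections of queries gives the elements no new information. So we may assume that $\cF$ is closed under intersection and contains $[n]$. Let $\cl{A}$ be the smallest query containing the set $A$. Then $a$ confuses $d$ and $z$ exactly when $\cl{a,d}=\cl{a,z}$. Since $\cF$ is separating, the sets $\cl a$ are distinct.

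Let $M\ne[n]$ be a non-empty query. An element of $M$ never confuses an element of $M$ with one outside $M$. So (P) gives $|M|\neq n-1$. If $M=\{a,d\}$, then (P) gives $\cl a=M=\cl d$, which is impossible. If $|M|\ge3$, then the queries inside $M$ form a $3$-solution on $M$. By the minimality of $n$ we get $|M|\in\{1,3,4\}$. The argument that excluded $|M|=n-1$ also shows that no four-element query contains a three-element one. Therefore the queries of size three and four form a packing.

\begin{clm}
All singletons are queries.
\end{clm}

\begin{proof}
Otherwise choose $a$ so that $C=\cl a$ is as small as possible subject to $|C|>1$. For $b\in C\setminus\{a\}$ we have $\cl b=\{b\}$. So $\{b\}$ is a class of $b$, and the other classes of $b$ partition both $C\setminus\{b\}$ and $[n]\setminus C$ into parts of size at least two. Every query containing $a$ contains $b$, so $a$ confuses every pair that $b$ confuses. By (K),
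\begin{equation}\label{once}
\textrm{no pair is confused by two elements of } C\setminus\{a\}.
\end{equation}

If $C=\{a,b_1,b_2,b_3\}$, then both $b_1$ and $b_2$ confuse $a$ and $b_3$, contrary to \eqref{once}. If $|C|=3$, then $[n]\setminus C$ has two, three or five elements. For any two partitions of such a set into parts of size at least two, some pair lies within a part of both. This again contradicts \eqref{once}.

Finally let $C=[n]$. Join two elements $b,z\ne a$ if $\cl{b,z}=[n]$, that is, if $b$ confuses $a$ and $z$. By (P) and \eqref{once} this graph is a perfect matching on $[n]\setminus\{a\}$, so $n=5$. Let its edges be $b_1b_2$ and $b_3b_4$. The classes of $b_1$ are $\{b_1\}$, $\{a,b_2\}$ and $\{b_3,b_4\}$. Hence $\cl{b_1,b_3}\supseteq\cl{b_3,b_4}=[n]$, and $b_1b_3$ is also an edge, a contradiction.
\end{proof}

By Lemma \ref{good} our packing is good. It has a block, as otherwise two points would have $n-2\ge3$ common neighbors in the leave.

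Suppose that it has a block $B$ of size four, and let $x\notin B$. At most one point of $B$ is adjacent to $x$ in the leave. So at least three blocks through $x$ meet $B$, and each of them contains a different further point outside $B$. This forces $n=8$ and exactly three such blocks. Then $x$ has degree one in the leave, a contradiction.

So all blocks are triples. If $n$ is even, all degrees in the leave are odd, hence at least three. The neighborhoods of the three points of a block then cover at least $9-3=6$ points outside the block, so $n\ge9$. If $n=5$, there are at most two blocks, so some block has two points that lie in no other block. These points have two common neighbors in the leave. Both cases are impossible.
\end{proof}

\section{Proofs about the number of queries}

\subsection{From flats to queries}

\begin{lemma}\label{flat}
Consider a linear space with at least two lines, and let the queries form an isolating family of flats. If $L$ is the line through $d$ and $z$, then $T(d,z)=L\setminus\{d,z\}$.
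\end{lemma}

\begin{proof}
If $a\in L\setminus\{d,z\}$, then a flat containing $a$ and one of $d,z$ contains $L$. So $a\in T(d,z)$. If $a\notin L$, then $z$ is not on the line through $a$ and $d$, so some query contains $a$ and $d$ but not $z$. Hence $a\notin T(d,z)$. Since a point $a\notin L$ exists, the same query shows that $d\notin T(d,z)$, and by symmetry $z\notin T(d,z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} from Theorem \ref{space}]
The lower bound holds because solutions are separating. A $3$-solution is a $j$-solution for all $3\le j\le n$, so by Theorem \ref{exist} it is enough to consider $j=3$ and large $n$. Ask the flats given by Theorem \ref{space}. If $n\not\equiv2\pmod3$, we are done by Lemma \ref{flat}.

Otherwise let $H$ be the line of size eleven. Also ask the singletons of $H$ and the blocks of a good packing on $H$. This is a bounded number of new queries, and they can only make the sets $T(d,z)$ smaller. For $d,z\in H$ we have $T(d,z)\subseteq H$ by Lemma \ref{flat}, so $|T(d,z)|\le2$ by Lemma \ref{good}. Thus (K) holds.

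To check (P), let $a\neq d$. If $a,d\in H$, then there is $z\in H\setminus\{a,d\}$ that $a$ confuses with $d$ according to the new queries. By Lemma \ref{flat} the same holds for the old ones. Otherwise let $z$ be a third point on the line through $a$ and $d$. This line meets $H$ in at most one point, so a new query containing $a$ contains neither $d$ nor $z$. Again $a\in T(d,z)$.
\end{proof}

\subsection{Three lemmas}

Given a chain $U_0\subset U_1\subset\dots\subset U_p$ of subspaces of a vector space, its \textit{layers} are $U_0$ and the sets $U_s\setminus U_{s-1}$. A set is \textbf{layered} if it is a union of some of the layers of a chain.

\begin{lemma}\label{layer}
A layered set in a vector space over $\FF_4$ meets no affine line in exactly two points.
\end{lemma}

\begin{proof}
A line with two points in the set lies in $U_p$. Let $U_s$ be the first member of the chain that contains the line. If $s=0$, the line lies in one layer. Otherwise at most one of its four points is in $U_{s-1}$. In both cases three of its points are in the same layer, and the set contains all or none of these three.
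\end{proof}

\begin{lemma}\label{random}
Let $n\ge2$, and let $Y$ be a set of at most $n$ points in a finite vector space over $\FF_r$. There is a family of at most $\lceil 6r^2\ln n\rceil$ affine subspaces with the following property. Whenever $x,y,z\in Y$ and $z$ is outside the affine span of $x$ and $y$ (where $x=y$ is allowed), some member contains $x$ and $y$ but not $z$.
\end{lemma}

\begin{proof}
Take the zero sets of $\lceil 6r^2\ln n\rceil$ independent, uniformly random affine functions. Each of them works for a given triple with probability at least $r^{-2}(1-1/r)\ge1/(2r^2)$. So all of them fail for this triple with probability at most $n^{-3}$. There are fewer than $n^3$ triples to consider.
\end{proof}

The last lemma provides the master designs. Its point is that a block keeps at least three elements when its element in $C$ is removed.

\begin{lemma}\label{master}
There is $\varepsilon>0$ with the following property. Let $P\neq\emptyset$ and $C$ be disjoint finite sets with $|C|\le\varepsilon|P|$. Let $P\cup C$ be partitioned into parts, where the number of elements of $P$ in each part is divisible by three and at most $\varepsilon|P|$. Then there is a packing on $P\cup C$ such that

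\vspace{1mm}

$\bullet_1$ every block has at least three elements in $P$, and

$\bullet_2$ a pair is covered if and only if it meets two parts and is not contained in $C$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be small and put $b=|P|$. Then $b\ge3/\varepsilon$ is large. Let $G$ be the complete multipartite graph that the parts define on $P$. Its number of edges is divisible by three. We remove triangles and copies of $K_4$ from $G$ in three steps, and this divisibility is preserved throughout.

\vspace{1mm}

\textit{Step 1.} For each $c\in C$ in turn, partition the vertices outside the part of $c$ into triangles of the current graph. Remove their edges, and add $c$ to each triangle to get a block. During this step every vertex is non-adjacent to at most $\varepsilon b+2|C|\le3\varepsilon b$ vertices, including itself. So Theorem \ref{ch} applies each time.

\vspace{1mm}

\textit{Step 2.} Pair up the vertices of odd degree and treat the pairs one by one. For a pair $u,v$ choose nine \textit{auxiliary} vertices that are adjacent to each other and to $u$ and $v$ in the current graph. Label them by the two-element subsets of $[5]$ other than $\{1,2\}$. For $s\in[5]$ let $B_s$ consist of the auxiliary vertices whose label contains $s$, with $u$ added to $B_1$ and $v$ added to $B_2$. These five sets span edge-disjoint copies of $K_4$. Make them blocks and remove their edges. The degrees of $u$ and $v$ drop by three, and those of the auxiliary vertices by six.

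We can make these choices greedily so that no vertex is auxiliary more than ten times. Indeed, each vertex then loses at most $63$ edges in this step. There are at most $b/2$ pairs, so at most $9b/20$ vertices have already been used ten times. A new auxiliary vertex must be adjacent to at most ten given vertices. Hence at most $9b/20+10(3\varepsilon b+63)<b$ vertices are forbidden.

\vspace{1mm}

\textit{Step 3.} All degrees are now even and at least $(1-3\varepsilon)b-63\ge0.95b$. Theorem \ref{bklo} decomposes the remaining graph into triangles, which are the last blocks.
\end{proof}

\subsection{Proof of Theorem \ref{space}}

The point set will be the union of a bounded number of layered sets over $\FF_4$, which we call \textit{strands}. Their layers are chosen according to the digits of $n$. Lines inside a strand come from the $\FF_4$-structure. Lines between strands come from a larger field $K$ and from one master design for each digit. Random $K$-subspaces will do most of the work of isolating the latter lines, leaving only a bounded number of further flats for each digit.

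Fix $q=4^e$ so large that
$$8/q\le\varepsilon \quad\textrm{and}\quad q/2+9e+6\le q-13,$$
where $\varepsilon$ is from Lemma \ref{master}. Thus $q$ is an absolute constant. Let $Q=q^2$ and $K=\FF_Q$, so that $\FF_4\subseteq\FF_q\subset K$. Let $W_1,\dots,W_{q+1}$ be the one-dimensional $\FF_q$-subspaces of $K$. Any two of them meet only in $0$. In each $W_t$ fix a maximal chain of $\FF_4$-subspaces. Its layers other than $\{0\}$ have sizes $3,3\cdot4,\dots,3\cdot4^{e-1}$.

\subsubsection*{Writing $n$ in digits}

Choose $h\in\{0,1,11\}$ with $h\equiv n\pmod3$. Put $R_k=(q-1)(1+Q+\dots+Q^{k-1})$, which is divisible by three and less than $Q^k$. Let $k$ be the largest integer with $q^2R_k\le n-h$. For large $n$ we have $1\le k=O(\log n)$. Since $R_{k+1}\le(Q+1)R_k$, division with remainder gives
\begin{equation}\label{digits}
n=h+mR_k+3\sum_{\ell=1}^k(\delta_\ell+q\delta'_\ell)Q^{\ell-1},
\qquad q^2\le m\le 2q^4,\qquad 0\le\delta_\ell,\delta'_\ell<q.
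\end{equation}

Let $w$ be the least power of four that is at least $2m/q$. Then $w\le 8m/q\le4^{3e+2}$. Take $\lfloor m/w\rfloor\le q/2$ copies of $w$, and expand the remainder of $m$ in base four. This writes $m$ as a sum of at most $q/2+9e+6\le q-13$ powers of four, say
$$m=w_{15}+\dots+w_r,\qquad r\le q+1.$$
Also let $w_1=\dots=w_{11}=1$ and $w_{12}=w_{13}=w_{14}=q$. Every $w_t$ is a power of four and is at most $8m/q$. Take pairwise disjoint $\FF_4$-vector spaces $C_1,\dots,C_r$ with $|C_t|=w_t$, and let $C$ be their union. Then $|C|=m+3q+11\le2m$.

For $\ell\in[k]$ and $t\in[r]$ we choose $D_{t,\ell}\subseteq W_t\setminus\{0\}$, a union of layers of the chain in $W_t$, as follows.

\vspace{2mm}

$\bullet$ The sets with $t=1,2,3$ have total size $3\delta_\ell$. To achieve this, write $\delta_\ell$ in base four. If the coefficient of $4^s$ is $\gamma$, include the layer of size $3\cdot4^s$ in exactly $\gamma$ of the three sets.

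$\bullet$ In the same way, the sets with $t=12,13,14$ have total size $3\delta'_\ell$.

$\bullet$ $D_{t,\ell}=\emptyset$ for $4\le t\le11$, and $D_{t,\ell}=W_t\setminus\{0\}$ for $t\ge15$.

\vspace{2mm}

Let $P_\ell=\bigcup_t C_t\times D_{t,\ell}$. Then
\begin{equation}\label{size}
|P_\ell|=m(q-1)+3(\delta_\ell+q\delta'_\ell).
\end{equation}
Partition $P_\ell\cup(C\times\{0\})$ according to the space $C_t$ that contains the first coordinate. The number of elements of $P_\ell$ in a part is divisible by three, and it is at most $(8m/q)(q-1)\le\varepsilon|P_\ell|$. Also $|C|\le2m\le\varepsilon|P_\ell|$. So Lemma \ref{master} applies to $P_\ell$ and $C\times\{0\}$. Let $\cB_\ell$ be the resulting packing. Its ground set has at most $q|C|\le4q^5$ elements, so $|\cB_\ell|=O(1)$.

The elements of a block have \textit{distinct second coordinates}. Indeed, these coordinates lie in different subspaces $W_t$, and at most one of them is zero.

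\subsubsection*{The points and the lines}

Let $V=K^k$. The \textit{level} of a non-zero vector $x\in V$ is the largest $\ell$ with $x_\ell\ne0$, and the level of $0$ is zero. Let $Y_t$ consist of the non-zero vectors $x$ with $x_\ell\in D_{t,\ell}$, where $\ell$ is the level of $x$, together with the zero vector if $t\le h$. The strands and the point set are
$$X_t=C_t\times Y_t,\qquad X=X_1\cup\dots\cup X_r.$$
The level of a point $(c,x)$ is the level of $x$. The set $H$ of points of level zero has $h$ elements, all in different strands. There are $|P_\ell|Q^{\ell-1}$ points of level $\ell\ge1$. By \eqref{digits} and \eqref{size} we have $|X|=n$.

Each strand $X_t$ is a layered set in the $\FF_4$-space $C_t\times V$. A suitable chain consists of the subspaces $C_t\times K^{\ell-1}\times U\times\{0\}^{k-\ell}$, where $\ell\in[k]$ and $U$ is a member of the chain in $W_t$.

There are three kinds of lines.

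\vspace{2mm}

$\bullet_1$ An \textit{inner line} is the intersection of a strand $X_t$ with an affine $\FF_4$-line of $C_t\times V$, provided that it has at least two points. By Lemma \ref{layer} it has three or four points.

\vspace{1mm}

$\bullet_2$ For $\ell\in[k]$, $B\in\cB_\ell$ and $u,v\in K^{\ell-1}$ we have the \textit{cross line}
$$L(\ell,B,u,v)=X\cap\big\{\big(c,(u+\lambda v,\lambda,0,\dots,0)\big):(c,\lambda)\in B\big\}.$$
Each element of $B\cap P_\ell$ gives a point of $X$ of level $\ell$. An element of $B$ with $\lambda=0$ may or may not give a point of $X$, and if it does, that point has smaller level. So a cross line has three or four points, all in different strands.

\vspace{1mm}

$\bullet_3$ If $h=11$, then $H$ is a line.

\begin{clm}\label{linear}
Any two points of $X$ are on exactly one line.
\end{clm}

\begin{proof}
Two points of the same strand are on exactly one inner line and on no other line. Two points of $H$ are only on $H$.

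Now let $(c,x)$ and $(c',x')$ be in different strands and not both in $H$, and let $\ell\ge1$ be the larger of their levels. A line through them must be of the form $L(\ell,B,u,v)$, where $B$ contains $(c,x_\ell)$ and $(c',x'_\ell)$. These two elements are in different parts of $P_\ell\cup(C\times\{0\})$, and at least one of them is in $P_\ell$. So there is exactly one such block $B$, and $x_\ell\ne x'_\ell$. Hence the equations
$$u+x_\ell v=(x_1,\dots,x_{\ell-1}),\qquad u+x'_\ell v=(x'_1,\dots,x'_{\ell-1})$$
have exactly one solution $(u,v)$.
\end{proof}

\subsubsection*{The flats}

Let $\pi:X\to V$ be the projection $\pi(c,x)=x$. For $\ell\in[k]$ and $B\in\cB_\ell$ let
$$S_{\ell,B}=\{(c,x)\in X: x \textrm{ has level at most } \ell \textrm{ and } (c,x_\ell)\in B\}.$$

\begin{clm}\label{flats}
The following sets are flats:

a) $X_t\cap A$, where $A$ is an affine $\FF_4$-subspace of $C_t\times V$;

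b) $\pi^{-1}(A)$, where $A$ is an affine $K$-subspace of $V$;

c) $S_{\ell,B}$.
\end{clm}

\begin{proof}
Part a) follows from the definition of inner lines.

For b) it is enough to see that on every line $\pi$ is either constant, or injective with image in an affine $K$-line. On $H$ it is constant. An affine $\FF_4$-line of $C_t\times V$ projects either to a point or bijectively onto an affine $\FF_4$-line of $V$, and the latter lies in an affine $K$-line. The cross line $L(\ell,B,u,v)$ is mapped into the $K$-line
\begin{equation}\label{kline}
\{(u+\lambda v,\lambda,0,\dots,0):\lambda\in K\},
\end{equation}
and the map is injective because the second coordinates in $B$ are distinct.

For c) take two points $(c,x),(c',x')\in S_{\ell,B}$. If $(c,x_\ell)=(c',x'_\ell)$, their line is an inner line. It stays in the affine subspace $\{c\}\times K^{\ell-1}\times\{x_\ell\}\times\{0\}^{k-\ell}$, and hence in $S_{\ell,B}$. Otherwise $(c,x_\ell)$ and $(c',x'_\ell)$ are two elements of $B$. By the proof of Claim \ref{linear} the line is then some $L(\ell,B,u,v)$, which is contained in $S_{\ell,B}$.
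\end{proof}

Let $\cF$ consist of the following flats:

\vspace{2mm}

$\circ_1$ the strands $X_t$, and the sets $X_t\cap A$ for the subspaces $A$ given by Lemma \ref{random} for $X_t$ over $\FF_4$;

$\circ_2$ the sets $\pi^{-1}(A)$ for the subspaces $A$ given by Lemma \ref{random} for $\pi(X)$ over $K$;

$\circ_3$ all sets $S_{\ell,B}$.

\vspace{2mm}

\noindent Then
$$|\cF|\le(q+1)\big(1+\lceil96\ln n\rceil\big)+\lceil6Q^2\ln n\rceil+\sum_{\ell=1}^k|\cB_\ell|=O(\log n).$$

\begin{clm}
The family $\cF$ is isolating.
\end{clm}

\begin{proof}
Let $L$ be a line and $z\in X\setminus L$. By Claim \ref{flats} it is enough to find a member of $\cF$ that contains two points of $L$ and avoids $z$.

Let $L$ be an inner line of $X_t$. If $z\notin X_t$, take $X_t$. Otherwise $z$ is not on the affine $\FF_4$-line spanned by $L$, and one of the other sets in $\circ_1$ works.

Let $L=L(\ell,B,u,v)$. If $z\notin S_{\ell,B}$, take $S_{\ell,B}$. Otherwise $z=(c,(y,\lambda,0,\dots,0))$ with $(c,\lambda)\in B$. Since $z\notin L$, we have $y\ne u+\lambda v$. So $\pi(z)$ is not on the $K$-line \eqref{kline}, and a set in $\circ_2$ works.

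If $L=H$, then $\pi(L)=\{0\}$ and $\pi(z)\ne0$, so again a set in $\circ_2$ works.
\end{proof}

This completes the proof of Theorem \ref{space}, and with it the proof of Theorem \ref{main}. \qed

\section{Proofs about the case $j=2$}

By Lemma \ref{flat}, an isolating family of a Steiner triple system on more than three points is a $2$-solution. We will use the following observation. Suppose that every line lies in one of the flats $Z_1,\dots,Z_p$. Then these flats, together with an isolating family of each of them, form an isolating family of the whole space.

\begin{proof}[Proof of Theorem \ref{two}]
a) Take a Steiner triple system on an $s$-element set $S$. It has fewer than $s^2$ triples.

For $n=s3^a$ use the point set $S\times\FF_3^a$. Identify each triple $B$ with $\FF_3$, and take the lines of the affine space $B\times\FF_3^a$. The lines inside a set $\{x\}\times\FF_3^a$ do not depend on $B$. So we get a Steiner triple system in which these affine spaces are flats. By Lemma \ref{random} each of them has an isolating family of size $O(\log n)$.

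For $n=(s+1)2^a-1$ add a new element $o$ to $S$, and use the point set $(S\cup\{o\})\times\FF_2^a$ without $(o,0)$. For each triple $B$ identify $B\cup\{o\}$ with $\FF_2^2$, where $o$ is zero. Take the triples $\{x,y,x+y\}$ of non-zero vectors in $(B\cup\{o\})\times\FF_2^a$. The additions agree where these spaces overlap, so again we get a Steiner triple system, with one flat for each $B$. Within such a flat three non-collinear points are linearly independent. A random linear function vanishes on the first two and not on the third with probability $1/8$. The union bound from the proof of Lemma \ref{random} gives an isolating family of size $O(\log n)$.

In both cases the observation gives an isolating family of size $O(s^2\log n)$.

\vspace{2mm}

b) By Theorem \ref{designs} a) and Lemma \ref{flat} a $2$-solution exists for every admissible $n>3$, and for $n=3$ the singletons form one. So we may assume that $n$ is large. Put $N=(n-1)/2$. Then $N\equiv0,1\pmod3$.

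Choose $3^a$ and $2^b$ between $n^{1/11}$ and $3n^{1/11}$. By the Chinese remainder theorem there is $k$ with
$$3^a2^b\le k<2\cdot3^a2^b,\qquad 3^a\mid 2k+3,\qquad 2^b\mid k+1.$$
Then $3\mid k$ and $k=\Theta(n^{2/11})$. We have $2k+3=s3^{a-1}$ with $s\equiv3\pmod6$. If $b'$ is the even one of $b-1$ and $b$, we also have $2k+1=(s'+1)2^{b'}-1$ with $s'\equiv1\pmod6$. Here $s,s'=\Theta(\sqrt k)$. By the proof of a) there are Steiner triple systems of orders $2k+1$ and $2k+3$ with isolating families of size $O(k\log k)$.

Let $x=\sqrt{N/k}=\Theta(n^{9/22})$. The interval $[\sqrt{N/(k+1)},x]$ has length $\Theta(x^{5/9})$, so by Theorem \ref{primes} it contains a prime $p$. Put $m=p^2$. Then $m>k$, $m\equiv1\pmod3$, and $N=km+u$ with $0\le u\le m$ and $u\equiv0,1\pmod3$.

In the affine plane of order $m$, take $k$ parallel lines and $u$ points of one more line parallel to them. These $N$ points form a linear space. It has $m^2$ lines of size $k$ or $k+1$, and at most $k+1$ further lines, of size $m$ or $u$. Replace each point by a pair of points, and add one new point $\infty$. For each line $L$ put a Steiner triple system on $\infty$ and the $2|L|$ corresponding points, labeled so that the triples through $\infty$ are formed with the given pairs. Together these form a Steiner triple system on $n$ points in which each of them is a flat.

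For the first $m^2$ lines use the systems of orders $2k+1$ and $2k+3$ found above. For the others use arbitrary systems, with their $O(m^2)$ triples as isolating families. By the observation,
$$f_2(n)=O(m^2k\log k)=O(n^{20/11}\log n)=O(n^{11/6}).$$
\end{proof}

\section{Concluding remarks}

The following questions remain open.

\vspace{2mm}

$\bullet$ We have not determined the order of magnitude of $f_2(n)$ for general $n$. By Theorem \ref{two} a), for fixed $\eta>0$ every large integer is within a factor $1+\eta$ of some $n$ with $f_2(n)=O(\eta^{-2}\log n)$. Is $f_2(n)=O(\log n)$ for all $n\equiv1,3\pmod6$? The construction of Section 5 depends on lines that can lose a point, and triple systems have no such lines.

$\bullet$ The constant in Theorem \ref{main} depends on the threshold in Theorem \ref{bklo}, and we have not tried to optimize it. Explicit master designs in place of Lemma \ref{master} should give a much smaller one. Does $f_3(n)/\log_2n$ converge?

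$\bullet$ By Lemma \ref{flat}, an isolating family of a linear space with at least two lines, all of size at least $p+1$, leaves each non-defective element at least $p$ candidates for the defective. This is a stronger kind of privacy. For which sets of line sizes does an analogue of Theorem \ref{space} hold for all large admissible orders?

\end{document}
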